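# For which ranges of supplies and demands can the transportation paradox be ruled out efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deĭneko, Klinz and Woeginger gave a linear-time test for whether a cost matrix is immune against the transportation paradox. We show how far this can be extended to $n\times n$ instances whose supplies and demands lie in an interval $[1,K]$. Immunity on $[1,K]$ can be decided in polynomial time for $K\le (n+1)/(n-1)$ and for $K\ge n-O(1)$. It is coNP-complete for every polynomial-time computable $K=K(n)$ with $(n+1)/(n-1)<K\le n-n^{\varepsilon}$, where $\varepsilon>0$ is fixed.

A matrix that fails the test shows the paradox for every $K>n-1$, and on at least a fraction $1/\binom{2n-2}{n-1}$ of all supplies and demands. Both bounds are sharp. There is a constant $c>0$ such that, unless P = NP, no polynomial algorithm approximates the critical value of $K$ within a factor $cn$, or the fraction within a factor $e^{cn}$. This is best possible up to the value of $c$.

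*Keywords:* Transportation problem; Transportation paradox; Immune matrix; Interval data; Inapproximability

## 1. Introduction

A transportation problem with $n\ge2$ sources and $n$ sinks is given by a nonnegative $n\times n$ cost matrix $C=(c_{ij})$ and a *pair* $(a,b)$ of nonnegative supply and demand vectors with a common total $M$. A *plan* is a nonnegative matrix $x$ with row sums $a$ and column sums $b$; we call $(a,b)$ its *margins*. The optimal cost is

$$
\mathrm{TP}(C,a,b)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\;:\;x\text{ is a plan with margins }(a,b)\Big\}.
$$

Background can be found in Ahuja et al. [1]. In algorithmic statements all data are rational.

The *transportation paradox*, described by Charnes and Klingman [3] and by Szwarc [15], occurs if two pairs with $a'\ge a$ and $b'\ge b$ satisfy $\mathrm{TP}(C,a,b)>\mathrm{TP}(C,a',b')$. A matrix for which this never happens is *immune*. Deĭneko, Klinz and Woeginger [5] proved that $C$ is immune if and only if it has no *bad quadruple*, that is, no indices $q\ne s$ and $r\ne t$ with

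$$
c_{qt}+c_{sr}<c_{qr}. \tag{1}
$$

They also showed how to test this in $O(n^2)$ time.

This characterization is exact, and the test is linear in the size of the matrix. However, the paradox that [5] builds from a bad quadruple leaves all but two sources and two sinks empty. One would also like to know whether the paradox occurs for supplies and demands of comparable size, and how often it occurs.

We call a pair with positive entries *paradoxical* if some componentwise larger pair has a smaller optimal cost. Its *spread* is the largest of its $2n$ entries divided by the smallest. We study two parameters:

- The *critical spread* $\kappa(C)$ is the infimum of the spreads of all paradoxical pairs. It is $\infty$ if there are none.
- The *frequency* $\pi(C)$ is the probability that $(a,b)$ is paradoxical when $a$ and $b$ are drawn independently and uniformly from the nonnegative vectors with total $1$.

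For $K>1$ we say that $C$ is *$K$-immune* if there is no paradox with all entries of $a,b,a',b'$ in $[1,K]$. Then

$$
C\text{ is }K\text{-immune}\iff \kappa(C)\ge K. \tag{2}
$$

Indeed, TP is convex and positively homogeneous in $(a,b)$. So a paradoxical pair can be rescaled, and the cheaper pair can be chosen arbitrarily close to it. Conversely, by continuity a paradox in $[1,K]$ survives when both pairs are moved slightly towards the all-ones pair, and this brings the spread below $K$.

Suppose that (1) holds and that an optimal plan has $x_{qr}>0$. If we remove a small amount from cell $(q,r)$ and add this amount to both $(q,t)$ and $(s,r)$, the margins grow and the cost drops. Since every plan has $x_{qr}\ge a_q+b_r-M$, we see that

$$
\text{every positive pair with }a_q+b_r>M\text{ is paradoxical.} \tag{3}
$$

A bad quadruple guarantees nothing more.

**Example 1.** Let $c_{11}=3$ and let all other entries be $1$. If $a_1+b_1\le M$, then some plan avoids cell $(1,1)$ and costs $M$, and no larger pair can cost less. Hence the paradoxical pairs are exactly the positive pairs with $a_1+b_1>M$, that is, with $a_1>b_2+\dots+b_n$. It follows that $\kappa(C)=n-1$.

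In Section 2 we show that every non-immune matrix has $\kappa(C)\le n-1$. So the test of [5] decides $K$-immunity for all matrices exactly when $K>n-1$. Sections 3 and 4 give the following classification. Here $\varepsilon>0$ and $c\ge 0$ are constants, and in the middle row $K=K(n)$ is any polynomial-time computable function.

| Range of $K$ | Deciding $K$-immunity |
|---|---|
| $1<K\le (n+1)/(n-1)$ | polynomial |
| $(n+1)/(n-1)<K\le n-n^{\varepsilon}$ | coNP-complete |
| $K\ge n-c$ | polynomial |

The hardness is robust. For an absolute constant $\delta>0$ and every rational $k>1$, it is NP-hard to distinguish $\kappa(C)\le k$ from $\kappa(C)\ge(1-k^{-\delta})n$. With exponent $1$ in place of $\delta$ the task becomes polynomial for large $n$. Section 5 gives a sharp lower bound on $\pi(C)$ and shows that $\pi(C)$ is hard to approximate within an exponential factor. All our hard matrices have entries in $\{2,4,5,6\}$ and only one bad quadruple.

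Earlier work treats the two extreme cases. For one given pair, the paradox is detected by linear programming [3,15], and for unrestricted pairs by the test of [5]; see also Storøy [14]. D'Ambrosio et al. [4] and Carrabs et al. [2] use unrestricted immunity as a hypothesis in algorithms for supplies and demands that vary in intervals.

The closest hardness results that we know concern different questions. Hoppmann-Baum [11] proved that maximizing the optimal cost over interval supplies and demands is NP-hard. Rada et al. [12] proved that immunity against a more-for-less paradox for network flows with interval *capacities* is strongly coNP-hard. Our results concern the uncapacitated, complete bipartite problem of [5] itself. To our knowledge, no complexity results for $K$-immunity, $\kappa$ or $\pi$ were known.

## 2. The critical spread of a matrix

A *dual solution* is a vector $(u,v)$ with $u_i+v_j\le c_{ij}$ for all $i,j$. It is optimal for $(a,b)$ if it maximizes $\sum a_iu_i+\sum b_jv_j$. Adding a constant to $u$ and subtracting it from $v$ is called a *shift*; it affects neither feasibility nor the objective value.

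The cells with $u_i+v_j=c_{ij}$ are *tight*. They form the *tight graph*, a bipartite graph on the rows and columns. A plan and a dual solution are both optimal if and only if the plan uses only tight cells. A dual solution is *basic* if its tight graph is connected. Every pair has a basic optimal dual solution [1].

We call a dual solution *negative* if $u_s+v_t<0$ for some $s,t$. The following criterion goes back to [3,15].

**Lemma 2.** *A positive pair is paradoxical if and only if all its optimal dual solutions are negative.*

**Proof.** Minimizing the cost over all plans with margins at least $(a,b)$ is a linear program. Its dual is the dual above with the additional constraints $u,v\ge0$. So the pair is not paradoxical exactly when it has an optimal dual solution with $u,v\ge0$. A dual solution can be shifted into this form exactly when it is not negative. □

The next lemma shows that a single large source and a single large sink can reproduce the effect of any negative basic solution. Its proof is a comparison of dual prices in the spirit of Shapley [13]. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors.

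**Lemma 3.** *Suppose that the tight graph of a negative basic dual solution $(u',v')$ contains a matching with $\nu$ edges. Then there are $q,r$ such that $(\mathbf 1+\lambda e_q,\mathbf 1+\lambda e_r)$ is paradoxical for every $\lambda>n-\nu$.*

**Proof.** Let $u'_s+v'_t<0$, and choose cells $(s,r)$ and $(q,t)$ that are tight for $(u',v')$. Let $x$ and $(u,v)$ be optimal for $(\mathbf 1+\lambda e_q,\mathbf 1+\lambda e_r)$, with $(u,v)$ shifted so that $u_q=u'_q$. We claim that $v_r\ge v'_r$.

Suppose not, and put $I=\{i:u_i\le u'_i\}$ and $J=\{j:v_j\ge v'_j\}$. Then $q\in I$ and $r\notin J$. If $i\in I$ and $x_{ij}>0$, then
$$v_j=c_{ij}-u_i\ge c_{ij}-u'_i\ge v'_j.$$
So the rows in $I$ ship only into $J$, which gives $|I|+\lambda\le|J|$.

If $j\in J$ and $(i,j)$ is tight for $(u',v')$, then
$$u_i\le c_{ij}-v_j\le c_{ij}-v'_j=u'_i.$$
So the matching covers at most $|I|$ columns of $J$, which gives $|J|-|I|\le n-\nu<\lambda$. This contradiction proves the claim.

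Consequently,
$$
u_s+v_t\le c_{sr}+c_{qt}-u_q-v_r\le c_{sr}+c_{qt}-u'_q-v'_r=u'_s+v'_t<0,
$$
and Lemma 2 applies. □

A non-immune matrix has a negative basic dual solution, by (3) and Lemma 2. Let $\nu(C)$ be the largest size of a matching in the tight graph of any such solution.

**Theorem 4.** *For a non-immune $n\times n$ matrix $C$, the integer $d=n-\nu(C)$ can be computed in polynomial time. It satisfies $0\le d\le n-2$ and*

$$
\frac{n+d}{n-d}\le\kappa(C)\le d+1. \tag{4}
$$

*In particular, either $\kappa(C)=1$ or $(n+1)/(n-1)\le\kappa(C)\le n-1$.*

**Proof.** We use König's theorem that a largest matching and a smallest vertex cover of a bipartite graph have the same size. A connected tight graph has no cover of size one, so $d\le n-2$. Lemma 3 gives $\kappa(C)\le d+1$.

Now take a paradoxical pair of spread $k$ and a basic optimal dual solution for it. This solution is negative, so its tight graph is covered by $\alpha$ rows and $\beta$ columns with $\alpha+\beta\le n-d$. The other $n-\alpha$ rows ship only into these $\beta$ columns, whence $n-\alpha\le k\beta$. Similarly $n-\beta\le k\alpha$. Adding the two inequalities gives $2n\le(k+1)(n-d)$, which is the lower bound in (4).

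Finally, we show that $d$ is the least integer $g\ge0$ for which one of the $n^2$ pairs $(\mathbf 1+\lambda e_q,\mathbf 1+\lambda e_r)$ with $\lambda=g+\frac12$ is paradoxical. Each pair is tested by linear programming, so this yields a polynomial algorithm.

By Lemma 3 the value $g=d$ succeeds. Conversely, let $g$ succeed, and let $Z$ be a smallest cover of the tight graph of a basic optimal dual solution for the successful pair. The total flow $n+\lambda$ is at most the sum of the margins of $Z$, which is at most $|Z|+2\lambda$. Since $|Z|$ is an integer, $\nu(C)\ge|Z|\ge n-g$. □

## 3. The construction of hard matrices

We call a matrix *framed* if it has two special rows $q,s$ and two special columns $r,t$, and its entries follow this pattern:

$$
\begin{array}{c|ccc}
 & r & t & \text{inner columns}\\ \hline
q & 5&2&5\\
s & 2&4&6\\
\text{inner rows} & 5&6&4,\ 5\text{ or }6
\end{array}
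$$

Two distinct cells have entries with sum below $6$ only if both entries are $2$. Hence $(q,r,s,t)$ is the only bad quadruple.

A *selection* declares some inner rows and some inner columns *active*, in such a way that no active row meets an active column in an entry $4$. The *admissible* cells of a selection are:

- the cells $(q,r)$, $(q,t)$ and $(s,r)$;
- the cells $(i,r)$ for active rows $i$, and the cells $(q,j)$ for active columns $j$;
- the inner cells with entry $5$ whose row and column are both active;
- the inner cells with entry $4$ for which exactly one of row and column is active.

These definitions are symmetric under exchanging rows and columns.

**Lemma 5.** *Let $C$ be framed.*

(i) *Every paradoxical pair has a plan that uses only admissible cells of some selection.*

(ii) *If a plan with positive margins uses only admissible cells of some selection and has $x_{qr}>0$, then its margins are paradoxical.*

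**Proof.** (i) Take a basic optimal dual solution, shifted so that $u_q=0$. It is integral, because its tight graph is connected. By Lemma 2 we have $u_i+v_j<0$ for some $i,j$. The cell $(i,j)$ is not tight, so there are tight cells $(i,j')$ and $(i',j)$ with $i'\ne i$ and $j'\ne j$. They satisfy
$$
c_{ij'}+c_{i'j}<u_{i'}+v_{j'}\le c_{i'j'}.
$$
This is a bad quadruple. Hence $(i',j')=(q,r)$ and $4<u_q+v_r\le5$, so $v_r=5$.

Feasibility now gives $u_s\le-3$ and $v_t\le2$, as well as $u_i\le0$ and $v_j\le5$ for all inner rows and columns. Declare the inner rows with $u_i=0$ and the inner columns with $v_j=5$ active. This is a selection, and the bounds just listed show that every tight cell is admissible. So any optimal plan will do.

(ii) Put $u_q=0$, $u_s=-3$, $v_r=5$ and $v_t=2$. Give active inner rows the value $0$ and the other inner rows the value $-1$. Give active inner columns the value $5$ and the other inner columns the value $4$. This is a dual solution for which all admissible cells are tight. So the plan is optimal, and the rerouting that precedes (3) applies. □

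We use two reductions. The first reaches down to the exact threshold $(n+1)/(n-1)$. It borrows the usual encoding of CLIQUE as a partially ordered knapsack problem [9].

Let $\Gamma$ be a graph with edge set $E$, and let $w$ be the required clique size. We may assume that $\Gamma$ has at least $w$ vertices and at least $\binom w2$ edges. Create a group of $|E|+1$ *core items* for each vertex, and one core item for each edge. Let $m$ be the total number of core items.

Write $y\to z$ if $y$ and $z$ are distinct items of the same group, or if $y$ is an edge and $z$ belongs to the group of one of its ends. A set of core items is *closed* if together with $y$ it contains every $z$ with $y\to z$. A closed set consists of whole groups and of at most $|E|$ edges between them. Therefore $\Gamma$ has a clique on $w$ vertices if and only if there is a closed set with exactly
$$m_1=w(|E|+1)+\tbinom w2$$
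items.

**Lemma 6.** *Let $n\ge m^2$ be odd, and let $(n+1)/(n-1)<K\le1+n^{-1/2}$. One can construct in polynomial time a framed $n\times n$ matrix $C$ such that $\kappa(C)<K$ if and only if $\Gamma$ has a clique on $w$ vertices.*

**Proof.** Put $h=\lfloor1/(K-1)\rfloor$. The assumptions give $m\le h\le(n-3)/2$. To the core items add $h-m_1$ *left* items, $h-(m-m_1)$ *right* items, and $n-3-2h$ further items. This makes $n-3$ items in total.

Each item has one inner row and one inner column. In addition there are one *client row* and one *client column*. The inner entries are as follows.

- The row of $z$ meets the column of $y$ in a $4$ if $y=z$ or $y\to z$.
- The client row meets the columns of the core items and the left items in a $5$.
- The client column meets the rows of the core items and the right items in a $5$.
- All other inner entries are $6$.

Suppose that there is a closed set of size $m_1$. Let $A$ consist of this set and the left items. Let $B$ consist of the remaining core items and the right items. Then $|A|=|B|=h$. Activate the columns of $A$, the rows of all items outside $A$, and both clients. By closedness this is a selection.

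Ship one unit on $(s,r)$, on $(q,t)$, and from the row of each item to its own column. Let the client row send $1/(h+1)$ to $r$ and to each column of $A$. Let the client column receive $1/(h+1)$ from $q$ and from each row of $B$. Finally put a small amount $\eta>0$ on $(q,r)$. All margins lie between $1$ and $1+1/(h+1)+\eta$, which is less than $K$ for small $\eta$. Lemma 5(ii) yields $\kappa(C)<K$.

Conversely, take a paradoxical pair of spread below $K$, scaled so that its entries lie in $[1,K)$. Take a selection and a plan as in Lemma 5(i). Let $A$ be the set of core or left items with an active column, and let $B$ be the set of core or right items with an active row.

The rows of $A$ are inactive, so they ship only into columns of $A$. The client row ships only into these columns and $r$, and $s$ ships only into $r$. Hence $|A|+2<K(|A|+1)$, which implies $|A|\ge h$. In the same way $|B|\ge h$.

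Thus $A$ contains at least $m_1$ core items, and $B$ contains at least $m-m_1$. Since $A$ and $B$ are disjoint, they partition the core items, and $A$ contains exactly $m_1$ of them. A relation $y\to z$ with $y\in A$ and $z\in B$ would violate the definition of a selection. So the core items of $A$ form a closed set. □

The second reduction produces large gaps. Let $F$ be a family of $R$ four-element subsets of a ground set, with repetitions allowed. A partition of the ground set into two parts *splits* a member of $F$ if the member meets both parts. We call $F$ *splittable* if some partition splits all members. We call it *far from splittable* if no partition splits more than $0.9R$ members. Håstad [10] proved that it is NP-hard to distinguish these two cases, even with $7/8+\varepsilon$ in place of $0.9$.

The labels and clashes below follow the conflict graph of Feige et al. [7], and the tuples are the usual product amplification.

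Fix integers $\ell,D,L\ge1$ and $p,f\ge0$. A *tuple* is an element $S=(S_1,\dots,S_\ell)$ of $F^\ell$. A *label* of $S$ is an object $(S,y)$ with $y\in S_1\times\dots\times S_\ell$. Labels $(S,y)$ and $(S',y')$ *clash* if $y_i=y'_i$ for some $i$. The framed matrix $C(F;\ell,D,L,p,f)$ has the following inner rows and columns.

- Each tuple has $D$ *client rows* and $D$ *client columns*.
- Each label has $L$ *server columns* with $L$ *partner rows*, and $L$ *server rows* with $L$ *partner columns*.
- There are $p$ *idle* rows and $p$ idle columns.
- There are $f$ *filler* rows and $f$ filler columns.

Its inner entries are these.

- The client rows of a tuple meet the server columns of its labels in a $5$. Its client columns meet the server rows of its labels in a $5$.
- The server columns of a label meet its partner rows in a $4$. Its server rows meet its partner columns in a $4$.
- A server row meets a server column in a $4$ if their labels clash.
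- The $i$th filler row meets the $i$th filler column in a $4$.
- All other inner entries are $6$.

The order of this matrix is

$$
n=2+R^\ell(D+2\cdot4^\ell L)+p+f. \tag{5}
$$

**Lemma 7.** *Let $C=C(F;\ell,D,L,p,f)$ and $G=\lceil(1-0.95^\ell)R^\ell\rceil$.*

(i) *If $F$ is splittable, then $\kappa(C)\le\max\{1+D/L,\;1+p\}$.*

(ii) *If $F$ is far from splittable, then for every paradoxical pair there are $G$ tuples with one of the following properties. Either $b_r$ is at least the total supply of $s$, the idle rows, and the client rows of these tuples. Or $a_q$ is at least the total demand of $t$, the idle columns, and the client columns of these tuples. In particular, $\kappa(C)\ge1+p+DG$.*

**Proof.** (i) Fix a partition that splits all members. For each tuple choose a label with all coordinates in the first part, and activate its server columns. Also choose a label with all coordinates in the second part, and activate its server rows. Activate further the partners of all inactive servers, all clients, all idle rows and columns, and the filler rows. A label of the first kind never clashes with a label of the second kind, so this is a selection.

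Match the servers one-to-one with their partners, and match each filler row with its filler column. Ship one unit on each matched cell, and on $(s,r)$ and $(q,t)$. Each client row sends $1/L$ to each active server column of its tuple, and each idle row sends one unit to $r$. The client columns and idle columns are supplied symmetrically. Finally put $\eta>0$ on $(q,r)$. All margins lie between $1$ and $\max\{1+D/L,\,1+p+\eta\}$. Apply Lemma 5(ii) and let $\eta\to0$.

(ii) Take a selection and a plan as in Lemma 5(i). Let $Y_i$ be the set of $i$th coordinates of the labels that have an active server column. Define $Y'_i$ in the same way for server rows. By the definition of a selection, $Y_i$ and $Y'_i$ are disjoint.

Let $\sigma_i$ and $\sigma'_i$ be the fractions of members of $F$ that meet $Y_i$ and $Y'_i$, respectively. A member that meets both sets is split by $Y_i$ and its complement. Hence $\sigma_i+\sigma'_i\le1.9$, and so $\sigma_i\sigma'_i\le0.95^2$. By symmetry we may assume that $\prod_i\sigma_i\le0.95^\ell$.

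If some label of a tuple $S$ has an active server column, then $S_i$ meets $Y_i$ for all $i$. So at least $G$ tuples have no active server column. Their client rows can ship only to $r$, and the same is true of $s$ and the idle rows. □

## 4. The complexity of immunity on an interval

**Lemma 8.** *We have $\kappa(C)<K$ if and only if the tight graph of some negative basic dual solution is the support of a plan whose margins have spread below $K$. For a given dual solution, this condition can be tested in polynomial time.*

**Proof.** Such a plan is optimal and has connected support. So the optimal dual solution is unique up to a shift, and the margins are paradoxical by Lemma 2.

Conversely, take a paradoxical pair of spread below $K$, an optimal plan, and a basic optimal dual solution. The latter is negative. Adding a small amount to every tight cell gives the required plan.

For the test, maximize $\eta$ subject to $x_{ij}\ge\eta$ on tight cells, $x_{ij}=0$ elsewhere, and all margins in $[1,K-\eta]$. The condition holds exactly when some $\eta>0$ is feasible. □

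**Theorem 9.** *Fix $\varepsilon>0$ and $c\ge0$, and consider $n\times n$ cost matrices.*

(i) *For $1<K\le(n+1)/(n-1)$, and for $K>1$ with $K\ge n-c$, one can decide $K$-immunity in polynomial time.*

(ii) *Let $K(n)$ be rational and computable in time polynomial in $n$. Suppose that for all large $n$*
$$\frac{n+1}{n-1}<K(n)\le n-n^\varepsilon.$$
*Then deciding $K(n)$-immunity is coNP-complete, even for framed matrices.*

**Proof.** We use (2) throughout.

(i) We may assume that $C$ has a bad quadruple, and compute $d$ by Theorem 4. For $K\le(n+1)/(n-1)$, the bounds (4) show that $\kappa(C)<K$ exactly when $d=0$.

Now let $K\ge n-c$. If $d+1<K$, then $\kappa(C)<K$. Otherwise $\nu(C)\le c+1$. In this case we list all negative basic dual solutions up to shifts, and apply Lemma 8 to each of them.

The tight graph of such a solution has a vertex cover $Z$ with $|Z|\le c+1$. Take a spanning tree of the tight graph, and delete leaves outside $Z$ as long as possible. The remaining vertices outside $Z$ have degree at least two and are pairwise nonadjacent, so there are fewer than $|Z|$ of them. The remaining tree determines the dual values on $Z$ up to a shift. Every vertex outside $Z$ has a tight edge to $Z$, so its value is the largest one that is feasible against the values on $Z$. Hence trying all choices of $Z$ and of the small tree produces $n^{O(c+1)}$ candidates, which include all the solutions we need.

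(ii) A spanning tree determines a basic dual solution up to a shift. So Lemma 8 places the problem in coNP.

For hardness we may assume $\varepsilon\le1/2$. From a Boolean formula compute an equivalent CLIQUE instance, with $m$ core items. Compute also a family $F$ that is splittable if the formula is satisfiable, and far from splittable otherwise. Choose a sufficiently large odd $n$ of polynomial size with $n\ge m^2$ and $n^\varepsilon\ge19R$, and put $K=K(n)$.

If $K\le1+n^{-1/2}$, use Lemma 6. Otherwise use Lemma 7 with
$$
\ell=D=1,\qquad L=\lfloor1/(K-1)\rfloor+1,\qquad p=\lceil K\rceil-2.
$$
We must check that (5) can be met with some $f\ge0$, that is, $2+R+8RL+p\le n$. For $K\le2$ we have $p=0$ and $L\le\sqrt n+1$, so the left side is at most $19R\sqrt n\le n$. For $K>2$ we have $L=1$ and $p<n-n^\varepsilon-1$, so it is less than $n-n^\varepsilon+10R\le n$.

If $F$ is splittable, then $\kappa(C)\le\max\{1+1/L,\lceil K\rceil-1\}<K$. If $F$ is far from splittable, then $\kappa(C)\ge p+2\ge K$. □

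**Theorem 10.** *There is an absolute constant $\delta>0$ such that the following holds for every fixed rational $k>1$ and for $n\times n$ matrices with $n$ sufficiently large.*

(i) *It is NP-hard to distinguish $\kappa(C)\le k$ from $\kappa(C)\ge(1-k^{-\delta})n$, even for framed matrices.*

(ii) *One can distinguish $\kappa(C)\le k$ from $\kappa(C)\ge(1-k^{-1})n$ in polynomial time.*

**Proof.** (i) Use Lemma 7 with $p=f=0$ and $D/L=k-1$. In the splittable case $\kappa(C)\le k$. In the other case, (5) gives $\kappa(C)\ge1+\gamma(n-2)$ with

$$
\gamma=(1-0.95^\ell)\,\frac{k-1}{k-1+2\cdot4^\ell}.
$$

We can make $n$ large by repeating all members of $F$. So it suffices to choose $\ell=\ell(k)$ with $\gamma>1-k^{-\delta}$.

For $k\ge16$ and $\ell=\lfloor\log_{16}k\rfloor$ we have
$$
1-\gamma\le0.95^\ell+\frac{2\sqrt k}{k-1}=O(k^{-0.018}).
$$
This is less than $k^{-0.01}$ for all $k$ above an absolute constant $k_0\ge16$. Put $\delta=1/(20(k_0+7))$, so that $\delta<0.01$. For $k\le k_0$ take $\ell=1$ instead. Then
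$$
\gamma=\frac{k-1}{20(k+7)}\ge\delta(k-1)>1-k^{-\delta}.
$$

(ii) An immune matrix belongs to the second case. Otherwise compute $d$. If $\kappa(C)\le k$, then (4) gives $d\le n(k-1)/(k+1)$. If $\kappa(C)\ge(1-1/k)n$, then (4) gives $d\ge n(k-1)/k-1$. For large $n$ these two ranges are disjoint. □

Taking $k=2$ shows that $\kappa(C)$ is NP-hard to approximate within some factor linear in $n$. On the other hand, the test of [5] together with Theorem 4 determines it within a factor $n-1$. We do not know the best exponent $\delta$.

## 5. The frequency of the paradox

Put $N=\binom{2n-2}{n-1}$. For a spanning tree $T$ of the complete bipartite graph on the rows and columns, let $P(T)$ be the set of margins of the plans with total $1$ and support exactly $T$.

A *staircase* of an $\alpha\times\beta$ array is a path of cells from the top left to the bottom right corner that moves only down or right. There are $\binom{\alpha+\beta-2}{\alpha-1}$ staircases, and each is a spanning tree. A plan supported on a staircase is the plan that the north-west corner rule produces from its margins. So the margins determine the staircase.

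The next lemma is a standard fact about products of simplices [6].

**Lemma 11.** *Every set $P(T)$ has probability $1/N$.*

**Proof.** The linear map from real values on $T$ to margins is a bijection onto the space of vector pairs with equal totals. It preserves totals. Both the map and its inverse preserve integrality, as one sees by removing leaves one at a time. Hence all sets $P(T)$ have the same volume. By the north-west corner rule, the sets belonging to the $N$ staircases partition the pairs of total $1$ up to a null set. □

**Lemma 12.** *Let $C=C(F;1,D,2D^2,0,0)$. If $F$ is splittable, then $\pi(C)\ge(32D^2)^{-8R}$. If $F$ is far from splittable, then $\pi(C)\le e^{-(D/80-2)R}$.*

**Proof.** Write $L=2D^2$. First let $F$ be splittable, and use the selection from the proof of Lemma 7(i). For each of the $4R$ labels we form a block of admissible cells from its server columns.

- If these columns are active, the block consists of them, their partner rows, the client rows of the tuple, and row $q$. It is a full $(L+D+1)\times L$ array.
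- If they are inactive, the block consists of them, column $r$, and their partner rows. It is a full $L\times(L+1)$ array.

The server rows give $4R$ further blocks symmetrically. Every inner row or column lies in exactly one block, and every block contains exactly one of $q$ and $r$.

Choose a staircase in each block, and add the cells $(q,r)$, $(q,t)$ and $(s,r)$. The result is a spanning tree $T$, and by Lemma 5(ii) all pairs in $P(T)$ are paradoxical.

A pair in $P(T)$ determines the margins within each block. The inner margins are given, and the one remaining margin follows from the equality of the totals. The pair therefore determines all the staircases. So different choices give disjoint sets $P(T)$.

A block of the second kind has $\binom{2L-1}{L-1}\ge4^L/(4L)$ staircases. A block of the first kind has
$$
\binom{2L+D-1}{L-1}=\binom{2L-1}{L-1}\prod_{i=1}^D\frac{2L-1+i}{L+i}\ge\frac{4^L}{4L}\,2^D\Big(1-\frac DL\Big)^D\ge\frac{2^{2L+D}}{8L}
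$$
staircases. Thus a block with $z$ inner rows and columns in total has at least $2^z/(8L)$ staircases. There are $2n-4$ inner rows and columns altogether, and $N\le2^{2n-2}$. Lemma 11 now gives
$$
\pi(C)\ge\tfrac14(8L)^{-8R}\ge(32D^2)^{-8R}.
$$

Next let $F$ be far from splittable. Fix a set of $z$ rows with $0<z<n$, and let $\xi$ be their total supply. Then $\xi$ has the distribution $\mathrm{Beta}(z,n-z)$ and is independent of $b_r$. Hence
$$
\Pr(b_r\ge\xi)=\mathbb E(1-\xi)^{n-1}=\prod_{i=0}^{n-2}\frac{n-z+i}{n+i}\le\Big(1-\frac z{2n}\Big)^{n-1}\le e^{-z/4}.
$$
By Lemma 7(ii), every paradoxical pair lies in such an event, or in its counterpart for columns, with $z\ge DR/20$. The event is specified by a subfamily of $F$ and by the choice between rows and columns. Therefore
$$
\pi(C)\le2^{R+1}e^{-DR/80}\le e^{-(D/80-2)R}. \qquad\square
$$

**Theorem 13.** (i) *Every non-immune $n\times n$ matrix satisfies $\pi(C)\ge1/\binom{2n-2}{n-1}$. Equality holds in Example 1.*

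(ii) *For every $A>1$ there is an $\eta>0$ such that it is NP-hard to distinguish $\pi(C)\ge e^{-\eta n}$ from $\pi(C)\le e^{-A\eta n}$, even for framed $n\times n$ matrices.*

**Proof.** (i) Let $(q,r,s,t)$ be a bad quadruple, and let $T$ consist of all cells in row $q$ or column $r$. Then $P(T)$ is the set of positive pairs of total $1$ with $a_q+b_r>1$. The claims follow from (3), Lemma 11 and Example 1.

(ii) For the matrix in Lemma 12, equation (5) gives $16D^2R\le n\le19D^2R$. Let $D>160$. The two cases then satisfy
$$
\ln\frac1{\pi(C)}\le\frac{\ln(32D^2)}{2D^2}\,n
\qquad\text{and}\qquad
\ln\frac1{\pi(C)}\ge\frac{D/80-2}{19D^2}\,n,
$$
respectively. The ratio of the second coefficient to the first tends to infinity with $D$. Choose a constant $D$ for which it is at least $A$, and let $\eta$ be the first coefficient. □

By part (i), the test of [5] approximates $\pi(C)$ within a factor $2^n$: answer $0$ for an immune matrix and $2^{-n}$ otherwise. Part (ii) with $A=4$ shows that no polynomial algorithm achieves the factor $e^{\eta n}$ unless P = NP. This concerns relative error only, since sampling gives good additive estimates.

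Finke [8] observed large savings from the paradox in random instances, and [5] offers the restrictiveness of the immunity condition as an explanation. Theorem 13 shows how much a violation of that condition implies on its own. It guarantees only an exponentially small frequency, even though the paradox may be far more frequent, and it is NP-hard to approximate the true frequency.
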